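# Polynomial and Rational Control Lyapunov Functions for Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic control Lyapunov functions rarely exist for a single input bilinear system $\dot x=Ax+(Nx+b)u$ with $b\neq0$ and unstable $A$. This paper asks what is gained by raising the degree. In every dimension $n\ge2$ the sign of $\det(-A)$ plays the decisive role. If it is negative, then for almost every $N$ there is no global polynomial or rational control Lyapunov function of any degree. If it is positive and $\{A,b\}$ is stabilizable, then degree four suffices for a nonempty open set of matrices $N$. The obstruction does not prevent stabilization: for every stabilizable pair, a convex function containing one square root is a control Lyapunov function for a nonempty open set of matrices $N$. In the plane this gives an explicit open set of systems which are globally stabilizable by smooth feedback and have no rational control Lyapunov function. A flow diagram and an example complete the paper.

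## 1 Introduction

The objects of this paper are bilinear systems (BLS) with one input,

$$\dot x=Ax+(Nx+b)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R. \tag{1}$$

Here $A$ and $N$ are real $n\times n$ matrices, and $n\ge2$ and $b\ne0$ are assumed throughout. Let $V$ be continuous, positive definite, radially unbounded, and continuously differentiable for $x\neq0$. With the abbreviations

$$Y(x):=\nabla V(x)^TAx,\qquad Z(x):=\nabla V(x)^T(Nx+b), \tag{2}$$

$V$ is a control Lyapunov function (CLF) if

$$Y(x)<0\quad\forall x\in M:=\{x\mid x\ne0,\ Z(x)=0\}. \tag{3}$$

A CLF is the starting point of the controller designs of Artstein [2], Sontag [3] and Gutman [4]. We call it *rational* if $V=V_1/V_2$ for $x\ne0$, where $V_1,V_2$ are polynomials and $V_2$ has no zero outside the origin. Polynomials are included.

Tibken, Lehn and Hofer [1] analysed (3) for quadratic $V$, $n=2$ and controllable $\{A,b\}$. Let $s^2+a_1s+a_0$ be the characteristic polynomial of $A$. Apart from a marginal case with $a_0=0$ and certain matrices $N$ of trace zero, their design requires $a_0>0$ and $a_1>0$. Which of these two inequalities is caused by the restriction to degree two?

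It will turn out that $a_1>0$ is no longer necessary at degree four, whereas for almost every $N$ the case $a_0<0$ remains excluded at every degree. The result holds in all dimensions, with

$$a_0:=\det(-A).$$

Thus $a_0<0$ means that $A$ is nonsingular and has an odd number of positive real eigenvalues, counted with multiplicity. The assumption on $N$ is as follows. If $\nu_1,\dots,\nu_n$ are its eigenvalues, $N$ is called *nonresonant* if

$$\sum c_i\nu_i=0,\quad c_i\in\mathbb Z\qquad\Longrightarrow\qquad\sum c_i=0. \tag{4}$$

Such a matrix is nonsingular. For any $N$ the matrix $N+sI$ violates (4) for only countably many $s$, so almost every matrix is nonresonant. A $2\times2$ matrix with nonreal eigenvalues is nonresonant exactly when its trace is not zero.

For $b=0$, the limitations of quadratic CLFs have recently been studied in [5]. For a fixed globally stable polynomial vector field it is known that polynomial Lyapunov functions [6, 8] and rational ones [7] need not exist. The closest example is due to Zhao, Zhao and Gan [9]. Their planar field is globally exponentially stable, and polynomial Lyapunov functions are excluded by means of a leading term of odd degree. It can be read as a closed loop of (1) with $A=-\varepsilon I$ and $b=0$. That BLS, however, has the CLF $|x|^2$. To exclude a CLF one has to deal with all control laws at once.

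The necessary condition is derived in Section 2. Section 3 constructs quartic CLFs and convex algebraic CLFs. The results are arranged as a flow diagram in Section 4 and applied in Section 5.

## 2 Necessary Condition

In this section $N$ is nonresonant and $V$ is a rational CLF. The aim is to show $a_0\ge0$. The idea is to follow the equilibria belonging to constant inputs. They form a curve which may pass through infinity, and we show that $Z$ cannot change sign there.

We use the basic properties of semialgebraic sets [10, 11]: cell decomposition, semialgebraic choice, curve selection, and the fact that a set and its Zariski closure have the same dimension. Two further results are needed.

- **(F1)** *Puiseux expansion with parameters* [12]. Let $F(s,t)$ be a semialgebraic map without zeros on $U\times(0,1)$, where $U$ is an open ball. After $U$ is replaced by some smaller ball and $t$ by a suitable power of $t$, one has $F=t^jF_1(s,t)$ for small $t>0$. Here $j\in\mathbb Z$, the map $F_1$ is analytic near $U\times\{0\}$, and $F_1(s,0)\neq0$ on $U$.
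- **(F2)** At each point of a real algebraic curve the number of half-branches is even [10, Section 9.5], [13, Section 3].

**The gradient at infinity.** By (3), $\nabla V(x)\ne0$ for $x\neq0$. Put $p(x):=\nabla V(x)/|\nabla V(x)|$. Let $L$ be the semialgebraic set of all limits $(\xi,q)$ of $(x/|x|,p(x))$ along sequences with $|x|\to\infty$. We first prove

$$\dim E\le n-2,\qquad E:=\{(\xi,q)\in L\mid q^T\xi\le0\ \text{ or }\ q^TN\xi=0\}. \tag{5}$$

Suppose that (5) is false. Then $E$ contains the image of an analytic semialgebraic embedding $s\mapsto(\xi(s),q(s))$ of an open ball $U\subset\mathbb R^{n-1}$. Choose semialgebraically a point $x(s,t)$ with $|x|>1/t$ such that $(x/|x|,p(x))$ is within distance $t$ of $(\xi(s),q(s))$. By (F1) we may write

$$x=t^{-k}X(s,t),\qquad V(x)=t^{-l}v(s,t),\qquad \nabla V(x)=t^{-m}Q(s,t).$$

Since $|x|$ and $V(x)$ tend to infinity, $k>0$ and $l>0$. The values $X_0,v_0,Q_0$ at $t=0$ are analytic semialgebraic functions of $s$. We have $v_0>0$, and $X_0,Q_0$ are positive multiples of $\xi,q$. With $j:=k+m-l$, the chain rule with respect to $t$ and to $s$ gives

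$$t^j\,(lv_0+O(t))=k\,Q_0^TX_0+O(t),\qquad t^j\,(dv_0+O(t))=Q_0^TdX_0+O(t). \tag{6}$$

The first equation implies $j\ge0$. We now work in $\mathbb R^{2n}$ with coordinates $(x,y)$ and symplectic form $d(y^Tdx)$. There are two cases.

1. *The case $j>0$.* Then $Q_0^TX_0=0$ and $Q_0^TdX_0=0$. Hence $y^Tdx$ vanishes on the manifold $\{(\lambda X_0(s),\mu Q_0(s))\mid s\in U,\ \lambda,\mu>0\}$, which has dimension $n+1$. This is impossible, because an isotropic submanifold has dimension at most $n$.

2. *The case $j=0$.* Then $kQ_0^TX_0=lv_0>0$ and $Q_0^TdX_0=dv_0$. The definition of $E$ forces $Q_0^TNX_0=0$. Consider the $n$-dimensional semialgebraic manifold
$$\Lambda:=\{(\lambda^kX_0(s),\lambda^mQ_0(s))\mid s\in U,\ \lambda>0\}.$$
On $\Lambda$ we have $y^Tdx=d(\lambda^lv_0)$ and $k\,y^Tx=l\lambda^lv_0$. Therefore
$$l\,y^Tdx=k\,d(y^Tx),\qquad y^Tx>0,\qquad y^TNx=0. \tag{7}$$

It remains to exclude (7). By the first equation $\Lambda$ is Lagrangian. The function $y^TNx$ vanishes on $\Lambda$, so its Hamiltonian vector field $D=(Nx,-N^Ty)$ is tangent to $\Lambda$. As a derivation, $D$ therefore preserves the ideal $\mathcal I$ of complex polynomials vanishing on $\Lambda$. Since $D$ does not raise degrees, $\mathcal I$ is the sum of its intersections with the generalized eigenspaces of $D$.

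In complex Jordan coordinates $x_i$ for $N$ and dual coordinates $y_i$, the monomial $x^\alpha y^\beta$ lies in the generalized eigenspace for $\sum(\alpha_i-\beta_i)\nu_i$. By (4), this eigenvalue determines $\sum(\alpha_i-\beta_i)$. Hence the vector field $D_0=(x,-y)$ acts as a scalar on each generalized eigenspace, and $D_0\mathcal I\subset\mathcal I$. (This is the argument behind Chevalley's replicas of a matrix.)

The Zariski closure of $\Lambda$ has dimension $n$, and its singular set has smaller dimension. So at some point of $\Lambda$ the tangent space is the common kernel of the differentials of the elements of $\mathcal I$. At this point $D_0$ is tangent to $\Lambda$. Inserting $D_0$ into the first equation of (7) yields $l\,y^Tx=0$, a contradiction. This proves (5).

**The curve of equilibria.** Call $u$ *regular* if $\det(A+uN)\neq0$. This excludes finitely many values. For regular $u\ne0$ the constant input $u$ has the equilibrium

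$$x_u:=-u(A+uN)^{-1}b\neq0.$$

There $Y+uZ=0$, so by (3) neither $Y$ nor $Z$ vanishes. We claim that

$$Y(x_u)<0\quad\text{for all regular }u\ne0. \tag{8}$$

As $|u|\to\infty$, the point $x_u$ tends to $-N^{-1}b\in M$. Thus (8) holds for large $|u|$. Since $(N,b)$ may be replaced by $(-N,-b)$, it suffices to show that $Z(x_{u_0})$ and $Z(x_{u_1})$ have the same sign for all regular $0<u_0<u_1$.

For this purpose the equation of the equilibria is perturbed. Write $\langle x\rangle:=\sqrt{1+|x|^2}$. For an $n\times n$ matrix $C$, let $\Gamma_C$ be the set of all $(x,u)$ with $x\neq0$ and

$$(A+uN)x+ub-\langle x\rangle\,Cp(x)=0. \tag{9}$$

Almost every $C$ has the following two properties.

- **(i)** Zero is a regular value of the left side of (9), and of its restrictions to $u=u_0$ and $u=u_1$. This follows from Sard's theorem, because $C\mapsto Cp(x)$ is onto.
- **(ii)** The equation
$$(A+uN)\xi=Cq \tag{10}$$
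has no solution with $(\xi,q)\in E$ and $u\in\mathbb R$. Indeed, by (5) the set of solutions $(\xi,q,u,C)$ has dimension at most $(n-2)+1+(n^2-n)<n^2$.

Fix a matrix $C$ of sufficiently small norm such that $C+C^T>0$ and both $C$ and $-C$ have these properties. Multiplying (9) by $\nabla V^T$ shows that $Y+uZ>0$ on $\Gamma_C$. By (3), $Z$ has no zero on $\Gamma_C$. Put

$$\Gamma^+:=\{(x,u)\in\Gamma_C\mid Z(x)>0,\ u_0\le u\le u_1\}.$$

For $\|C\|<u_0|b|$ this set stays away from $x=0$. It is then a closed semialgebraic subset of $\mathbb R^n\times[u_0,u_1]$ and a one-dimensional manifold with boundary. Consequently the number of its boundary points plus the number of its unbounded ends is even.

We count the boundary points first. For $u=u_i$, equation (9) reads

$$x-x_{u_i}=\langle x\rangle(A+u_iN)^{-1}Cp(x).$$

If $\delta:=\|(A+u_iN)^{-1}C\|<1$, every solution satisfies $|x-x_{u_i}|\le\delta\langle x_{u_i}\rangle/(1-\delta)$. The same bound holds with $\theta C$ in place of $C$ for $0\le\theta\le1$. For small $C$, all solutions therefore lie inside a ball around $x_{u_i}$ which avoids the origin and on which $Z$ has constant sign. By homotopy invariance of the degree and by (i), their number is odd. Thus $\Gamma^+$ has an odd number of boundary points over $u_i$ if $Z(x_{u_i})>0$, and none otherwise. To obtain (8) we must show that the number of ends is even.

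Let $\hat\Gamma_C$ be the image of $\Gamma_C$ under the embedding

$$(x,u)\mapsto(\xi,t,q,u):=\big(x/\langle x\rangle,\ 1/\langle x\rangle,\ p(x),\ u\big).$$

In these coordinates $Z$ has the sign of $q^T(N\xi+tb)$. Each end of $\Gamma^+$ is a semialgebraic arc, so it converges to a point $\omega=(\xi,0,q,u)$. This point satisfies $(\xi,q)\in L$ and (10). Since $\delta<1$, we have $u_0<u<u_1$. By (ii), $q^T\xi>0$ and $q^TN\xi>0$.

Now the rationality of $V$ enters. The polynomial vector $F:=V_2\nabla V_1-V_1\nabla V_2$ is a positive multiple of $\nabla V$ for $x\neq0$. Let $F^h(\xi,t):=t^{\deg F}F(\xi/t)$, and consider the algebraic set defined by

$$|\xi|^2+t^2=1,\qquad|q|^2=1,\qquad(A+uN)\xi+utb=Cq,\qquad F^h(\xi,t)\wedge q=0. \tag{11}$$

Let $S$ be the part of this set on which $t|\xi|^2\ne0$. On $S$ put $x=\xi/t$. Then $t=\epsilon_1/\langle x\rangle$ and $q=\epsilon_2p(x)$ with signs $\epsilon_1,\epsilon_2$. So $S$ is the disjoint union of the four curves

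$$S_{\epsilon_1,\epsilon_2}=\{(\epsilon_1\xi,\epsilon_1t,\epsilon_2q,u)\mid(\xi,t,q,u)\in\hat\Gamma_{\epsilon_1\epsilon_2C}\}.$$

Its Zariski closure is a real algebraic curve contained in (11). The polynomial $t|\xi|^2$ does not vanish identically on any irreducible component of the closure. Hence the closure differs from $S$ by finitely many points, and by (F2), $S$ has an even number of half-branches at $\omega$.

By (ii) for $-C$, all limit points of $S_{+,-}$ and $S_{-,+}$ with $t=0$ satisfy $q^T\xi<0$. These two curves therefore do not approach $\omega$. The half-branches of $S_{-,-}$ at $\omega$ correspond to those of $\hat\Gamma_C$ at

$$\omega':=(-\xi,0,-q,u).$$

So $\hat\Gamma_C$ has an even number of half-branches at $\omega$ and $\omega'$ together. All of them are ends of $\Gamma^+$, because $u$ and $q^TN\xi$ take the same values at both points. Summing over the pairs $\{\omega,\omega'\}$ shows that $\Gamma^+$ has an even number of ends. This proves (8).

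**The index at the origin.** The last step is a degree argument of the classical kind [14]. Assume $\det A\neq0$. On a small sphere around the origin consider the vector fields

$$f_s(x):=Ax-sZ(x)(Nx+b),\qquad s\ge0.$$

Suppose $f_s(x)=0$, and put $u=-sZ(x)$. Then $|u|=|Ax|/|Nx+b|$ is small and nonzero. Hence $u$ is regular and $x=x_u$. But $Y(x)=-uZ(x)=sZ(x)^2\ge0$, contrary to (8). So no $f_s$ vanishes on the sphere.

For large $s$, condition (3) and compactness give $\nabla V^Tf_s=Y-sZ^2<0$ on the sphere. Therefore $Ax$ and $-\nabla V$ have the same degree there.

The degree of $\nabla V$ is the same on all spheres around the origin. On large spheres $\nabla V(x)$ is never a negative multiple of $x$. Otherwise curve selection would give an arc to infinity along which $|x|$ increases and $V$ decreases (compare [13, Section 3]). The degree of $\nabla V$ is thus $1$, and $\operatorname{sgn}\det A=(-1)^n$. We have arrived at the following result.

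**Theorem 1.** *Let $b\ne0$ and let $N$ be nonresonant. If (1) has a polynomial or rational CLF, then $a_0=\det(-A)\ge0$.*

The assumption $b\neq0$ is needed, since for $b=0$ and $N=I$ the function $|x|^2$ is a CLF for every $A$. The next section shows that the assumption on $N$ cannot be omitted either.

## 3 Sufficient Conditions

We now construct CLFs which remain valid under small changes of the system. Call a CLF $V\in C^\infty(\mathbb R^n)$ *strict* if it has the following two properties.

- **(S1)** With $P:=\nabla^2V(0)$, one has $\xi^TPA\xi<0$ for all unit vectors $\xi$ with $\xi^TPb=0$.
- **(S2)** For some $d>0$, the vector $r^{1-d}\nabla V(r\xi)$ converges uniformly on the unit sphere as $r\to\infty$. The limit $h(\xi)$ satisfies $h^TA\xi<0$ whenever $h^TN\xi=0$.

For a strict CLF there is an $\alpha>0$ such that

$$Y(x)<\alpha Z(x)^2\quad\forall x\ne0 \tag{12}$$

holds for all systems in a neighbourhood of $(A,N,b)$. Suppose not. Then there are systems converging to $(A,N,b)$, with corresponding functions $Y_j,Z_j$, and points $x_j\neq0$ such that $Y_j(x_j)\ge jZ_j(x_j)^2$. Write $x_j=r_j\xi_j$ with $|\xi_j|=1$. We may assume $\xi_j\to\xi$ and $r_j\to r\in[0,\infty]$.

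1. If $0<r<\infty$, then $Z(r\xi)=0$ and $Y(r\xi)\ge0$, contrary to (3).
2. If $r=0$, then $Y_j(x_j)/r_j^2\to\xi^TPA\xi$ and $Z_j(x_j)/r_j\to\xi^TPb$. The first limit is nonnegative and the second is zero, contrary to (S1).
3. If $r=\infty$, then $Y_j(x_j)/r_j^d\to h^TA\xi$ and $Z_j(x_j)/r_j^d\to h^TN\xi$. This contradicts (S2) in the same way.

By (12), $V$ is a CLF for all nearby systems, and the smooth control law

$$u=-\alpha Z(x) \tag{13}$$

makes each of them globally asymptotically stable. For quadratic $V$, (13) is Gutman's law [4].

Now let $\{A,b\}$ be stabilizable. Take a quadratic Lyapunov function of an asymptotically stable matrix $A+bK$, scaled to have the value $1$ at $b$. Choose a basis which is orthonormal for this form and has $b$ as its last vector. Writing $x=(y,\zeta)\in\mathbb R^{n-1}\times\mathbb R$, we obtain

$$b=e_n,\qquad A=\begin{pmatrix}A_1&a\\ c^T&a_{nn}\end{pmatrix},\qquad y^TA_1y\le-\beta|y|^2,\quad\beta>0. \tag{14}$$

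**A quartic function.** Suppose $a_0>0$. Put $w:=-A_1^{-1}a$ and $\gamma:=-(a_{nn}+c^Tw)$. By the Schur complement formula, $a_0=\gamma\det(-A_1)$. Since $A_1$ is asymptotically stable, $\gamma>0$. We choose

$$N_0:=-e_ne_n^T,\qquad\text{so that}\qquad N_0x+b=(1-\zeta)e_n.$$

Let $z:=y-w$ and $W(y):=\frac12|y|^2+\frac\eta4|y|^4$. Expanding in powers of $z$ gives

$$(\nabla W(y)-\nabla W(w))^TA_1z\le-\beta|z|^2-\eta\beta|z|^4+\eta K_1(|z|^2+|z|^3),$$

where $K_1$ does not depend on $\eta$. Since $K_1|z|^3\le\frac\beta2|z|^4+\frac{K_1^2}{2\beta}|z|^2$, we can fix $\eta>0$ so small that

$$(\nabla W(y)-\nabla W(w))^TA_1z\le-\beta_1|z|^2(1+|z|^2),\qquad\beta_1:=\eta\beta/2. \tag{15}$$

Using an integral of the type familiar from cascade design [15], define for $\varepsilon>0$

$$\begin{aligned}G(y,\zeta)&:=\varepsilon+(1-\zeta)^2+\varepsilon\Big|z-\tfrac3\varepsilon(1-\zeta)\nabla W(w)\Big|^2,\\ V(x)&:=W(y)+\int_0^\zeta s\,G(y,s)\,ds.\end{aligned} \tag{16}$$

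This is a polynomial of degree four with $V\ge W+\varepsilon\zeta^2/2$. For $N=N_0$ we have $Z=\zeta(1-\zeta)G$. So (3) has to be checked on two hyperplanes.

On $\zeta=0$ we find $Y=(1+\eta|y|^2)\,y^TA_1y<0$ for $y\ne0$. On $\zeta=1$ we compute

$$\nabla_yV=\nabla W(y)-\nabla W(w)+\varepsilon z,\qquad\partial_\zeta V=\varepsilon(1+|z|^2),\qquad Ax=(A_1z,\ c^Tz-\gamma).$$

With (15) this yields

$$Y\le(1+|z|^2)\big(-\beta_1|z|^2+\varepsilon|c||z|-\varepsilon\gamma\big).$$

The right side is negative for all $z$ if $\varepsilon|c|^2<4\beta_1\gamma$. For such $\varepsilon$ the function $V$ is a CLF.

It is also strict. Its Hessian at the origin is $\operatorname{diag}(I,G(0,0))$, so (S1) follows from (14). In (S2) take $d=4$, so that $h$ is the gradient of the quartic part of $V$. The quadratic part $G_2$ of $G$ is positive definite. Hence $h^TN_0x=-\zeta^2G_2$ vanishes only for $\zeta=0$, and there $h^TAx=\eta|y|^2y^TA_1y<0$ for $y\neq0$.

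**A convex function.** Now let $a_0$ be arbitrary. We choose $N_1:=e_ne_1^T-e_1e_n^T$. For this resonant matrix $|x|^2$ is a CLF, since $Z=2x_n$. In the plane this is the case of trace zero found in [1]. However, $|x|^2$ is not strict when $a_0<0$. We replace it by

$$V(x):=\sigma(x)-(1+x_1),\qquad\sigma(x):=\sqrt{(1+x_1)^2+\kappa|x|^2},\qquad\kappa>0. \tag{17}$$

This function is analytic, convex and positive definite, and hence radially unbounded. It satisfies

$$V\le(\sqrt\kappa+2)|x|,\qquad\sigma\nabla V=\kappa x-Ve_1.$$

For $N=N_1$ we get $\sigma Z=(\kappa+V)x_n$. On $x_n=0$, (14) gives

$$\sigma Y\le\big(-\kappa\beta+(\sqrt\kappa+2)\|A\|\big)|x|^2.$$

So $V$ is a CLF for large $\kappa$. Property (S1) holds with $P=\kappa I$. In (S2) we have $d=1$ and

$$\sigma_\infty h=\kappa\xi-V_\infty e_1,\qquad\sigma_\infty:=\sqrt{\xi_1^2+\kappa},\qquad V_\infty:=\sigma_\infty-\xi_1\in(0,\sqrt\kappa+2].$$

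Thus $\sigma_\infty h^TN_1\xi=V_\infty\xi_n$, and for $\xi_n=0$ the same estimate gives $h^TA\xi<0$. The two constructions establish the next theorem.

**Theorem 2.** *Let $\{A,b\}$ be stabilizable with $b\neq0$, and let the coordinates be chosen as in (14).*

*(a) If $a_0>0$, the quartic polynomial (16) with suitable $\eta,\varepsilon$ is a CLF for all systems near $(A,N_0,b)$.*

*(b) For any $a_0$, the convex function (17) with large $\kappa$ is a CLF for all systems near $(A,N_1,b)$.*

*In both cases (13) with large $\alpha$ makes these systems globally asymptotically stable.*

Every nonempty open set of matrices contains nonresonant ones. Combining Theorems 1 and 2 therefore gives an exact description of the admissible linear parts.

**Theorem 3.** *Let $\{A,b\}$ be stabilizable with $b\ne0$ and $\det A\ne0$. The following statements are equivalent.*

1. *$A$ has an even number of positive real eigenvalues, counted with multiplicity.*
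2. *For some nonresonant $N$, the system (1) has a rational CLF.*
3. *For all $N$ in some nonempty open set, the system (1) has a polynomial CLF of degree four.*

The degree four cannot be lowered if $A$ has an eigenvalue with positive real part, because of the effect observed in [1]. A polynomial CLF of lower degree is a quadratic form $x^TPx$. For nonresonant $N$ the trace is not zero, so $x^TPNx\not\equiv0$. Almost every line through the origin then meets $M$. Hence $Y\le0$ everywhere, which excludes such an eigenvalue.

**The two dimensional case.** For $n=2$ an explicit range of validity can be given for (17). Let the system be in the controller normal form used in [1],

$$A=\begin{pmatrix}0&1\\-a_0&-a_1\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad N=(n_{ij}),$$

and assume

$$n_{11}n_{12}>0,\qquad(\operatorname{trace}N)^2<\det N. \tag{18}$$

Rescale the input so that $\det N=1$, and pass to the basis $N^{-1}b,\ b$. By the Cayley–Hamilton theorem, the input vector field becomes $(-x_2,\ 1+x_1+\tau x_2)^T$, where $\tau$ is the rescaled trace and $|\tau|<1$. The upper left entry of $A$ becomes $\mu=-n_{11}/n_{12}<0$.

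In these coordinates take (17) with $\tau^2(1+\kappa)<1$. Then

$$\sigma Z=x_2(\kappa+V+\kappa\tau x_2).$$

Squaring $\sigma=V+1+x_1$ gives $(\kappa x_1-V)^2+\kappa^2x_2^2=(1+\kappa)V^2+2\kappa V$. Therefore

$$\kappa|x_2|\le\sqrt{1+\kappa}\,(\kappa+V). \tag{19}$$

So $Z$ vanishes only for $x_2=0$. There $\partial_2V=0$, and convexity gives $Y=\mu x_1\partial_1V\le\mu V<0$ for $x_1\ne0$. Hence $V$ is a CLF.

Property (S1) follows from $\mu<0$. At infinity, (19) becomes $\kappa|\xi_2|\le\sqrt{1+\kappa}\,V_\infty$. So $\sigma_\infty h^TN\xi=\xi_2(V_\infty+\kappa\tau\xi_2)$ vanishes only for $\xi_2=0$, where $h^TA\xi=\mu V_\infty<0$. Thus $V$ is strict. Finally, (18) implies that $N$ has nonreal eigenvalues, so Theorem 1 applies whenever the trace is not zero.

**Theorem 4.** *A two dimensional BLS in controller normal form which satisfies (18) has a convex analytic CLF and is globally asymptotically stabilized by an analytic control law. If in addition $a_0<0$ and $\operatorname{trace}N\ne0$, it has no polynomial or rational CLF. All these conditions are open.*

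## 4 Flow Diagram

Figure 1 collects the results for a system (1) with stabilizable $\{A,b\}$ and $b\neq0$. The matrices $N_0$ and $N_1$ refer to any coordinates of the form (14), and "near" refers to the neighbourhoods of Theorem 2.

```
A asymptotically stable? ------- yes --> quadratic CLF from the
     | no                                Lyapunov equation
     v
a0 > 0 and N near N0? ---------- yes --> quartic CLF (16), law (13)
     | no
     v
a0 < 0 and N nonresonant? ------ yes --> no polynomial or rational
     | no                                CLF exists
     |                                        |
     +<---------------------------------------+
     v
N near N1, or n = 2 and (18)? -- yes --> convex CLF (17), law (13)
     | no
     v
no CLF is supplied by this paper
```

*Figure 1: Choice of the class of control Lyapunov functions.*

## 5 Example

Consider the system

$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad N=\begin{pmatrix}1&1\\-4&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.$$

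Figure 1 leads to the following steps.

1. The eigenvalues of $A$ are $\pm1$. So $A$ is unstable and $a_0=-1$.
2. The eigenvalues of $N$ are $(1\pm i\sqrt{15})/2$, so $N$ is nonresonant. No polynomial or rational CLF exists.
3. Condition (18) holds, since $n_{11}n_{12}=1$, $\operatorname{trace}N=1$ and $\det N=4$.
4. With $\zeta:=x_1+x_2$, the new coordinates are $-4x_1$ and $2\zeta$, and $\tau=1/2$. For $\kappa=1$, (17) becomes
$$V=\sqrt{(1-4x_1)^2+16x_1^2+4\zeta^2}-1+4x_1.$$

As a check, $\sigma Z=4\zeta(1+V+\zeta)$, and the last factor is positive by (19). On $\zeta=0$ the drift equals $-x$, so $Y\le-V$. At the equilibria one finds

$$\zeta(x_u)=\frac{u}{(4u-1)(u+1)}.$$

Thus $Z(x_u)$ changes sign when $x_u$ passes through infinity at $u=1/4$. By Section 2, a rational CLF cannot do this.

For comparison, take $a_0=1$, $a_1=-1$ and the input vector field $(1-\zeta)b$. Both eigenvalues of $A$ now have positive real part. In the coordinates $y=x_1$ and $\zeta$, the drift is $(-y+\zeta,\ -3y+2\zeta)$. Formula (16) with $\eta=\varepsilon=1/7$ gives

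$$7V=\tfrac72y^2+\tfrac14y^4+\int_0^\zeta s\,\big[1+7(1-s)^2+(y-1-24(1-s))^2\big]\,ds.$$

On $\zeta=0$ we have $7Y=-7y^2-y^4$. On $\zeta=1$, with $z=y-1$,

$$7Y=-z^2(z+3)^2-(3z^2+3z+1)<0.$$

So this quartic is a CLF. It is strict by the argument of Section 3, and therefore serves for all nearby systems as well.

## 6 Conclusions

The two stability inequalities found in [1] have different origins. The inequality for $a_1$ belongs to degree two. The sign restriction on $a_0$ belongs to all rational functions and to all dimensions, provided $b\neq0$ and $N$ is nonresonant.

The earlier nonexistence results [6–9] concern particular vector fields or families of them. Theorem 1 covers every control law and, up to a null set, half of all single input BLS: for independent standard normal entries of $A$, $N$ and $b$, it excludes a rational CLF with probability $1/2$. For these systems any search for a global polynomial or rational CLF, for instance by sums of squares, must fail at every degree. Theorems 2 and 4 show that such a failure need not indicate a lack of stabilizability.

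Theorem 3 characterizes the linear parts for which the obstruction can be avoided. It does not assert that $a_0>0$ is sufficient for an arbitrary given $N$. That question, the marginal case $a_0=0$ and the classification of the resonant matrices $N$ are not settled here.

## References

[1] B. Tibken, F. Lehn and E. P. Hofer, Quadratic control Lyapunov functions for bilinear systems, arXiv:math/9906145, 1999.

[2] Z. Artstein, Stabilization with relaxed controls, *Nonlinear Analysis* 7 (1983), 1163–1173.

[3] E. D. Sontag, A "universal" construction of Artstein's theorem on nonlinear stabilization, *Systems & Control Letters* 13 (1989), 117–123.

[4] P.-O. Gutman, Stabilizing controllers for bilinear systems, *IEEE Trans. Automatic Control* 26 (1981), 917–922.

[5] S. L. N. A. Hanna, N. Hoischen, S. Hirche and A. Lederer, On the existence of quadratic control Lyapunov functions for Koopman-operator based bilinear systems, arXiv:2604.09267, 2026.

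[6] A. A. Ahmadi, M. Krstic and P. A. Parrilo, A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function, *Proc. 50th IEEE Conference on Decision and Control*, 2011.

[7] A. A. Ahmadi and B. El Khadir, On algebraic proofs of stability for homogeneous vector fields, arXiv:1803.01877, 2018.

[8] J. Liu and M. Fitzsimmons, A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function, arXiv:2607.16171, 2026.

[9] Y. Zhao, T. Zhao and T. Gan, Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity, arXiv:2612.03890, 2026.

[10] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[12] W. Pawłucki, Le théorème de Puiseux pour une application sous-analytique, *Bull. Polish Acad. Sci. Math.* 32 (1984), 555–560.

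[13] J. Milnor, *Singular Points of Complex Hypersurfaces*, Princeton University Press, 1968.

[14] M. A. Krasnosel'skii and P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*, Springer, 1984.

[15] L. Praly, B. d'Andréa-Novel and J.-M. Coron, Lyapunov design of stabilizing controllers for cascaded systems, *IEEE Trans. Automatic Control* 36 (1991), 1177–1181.
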